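# Sharp Rates for the Fine-grained Expressivity of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Böker, Levie, Huang, Villar, and Morris showed that four notions of graphon similarity agree: metrics on iterated degree measures, the tree distance, outputs of message-passing graph neural networks (MPNNs), and tree homomorphism densities. Most of their implications come from compactness and carry no bound. We give a rate for every implication. To certify tree distance at most $\varepsilon$, MPNNs need $\Theta(\varepsilon^{-2/3})$ layers and precision $\exp(-\Theta(\varepsilon^{-2/3}\log(1/\varepsilon)))$, and these suffice. We deduce an inverse counting lemma for trees of order $k$ with error $(\log k)^{-3/2+o(1)}$ and show that the exponent $3/2$ is optimal. Conversely, MPNNs are Hölder continuous in the tree distance, with optimal exponent $1/2$. The metrics on iterated degree measures behave differently: bounding them by any of the other three notions incurs an unavoidable tower-type loss.

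## 1 Introduction

Message-passing graph neural networks (MPNNs) are a standard model for learning on graphs. The graphs they can distinguish are those distinguished by the 1-dimensional Weisfeiler–Leman test (1-WL) [19, 25]. Böker et al. [8] turned this into a statement about similarity. Their main theorem says that the following are equivalent for graphons $U$ and $W$:

- $U$ and $W$ are close in the metric $\delta_{\mathsf P}$, or $\delta_{\mathsf W}$, on distributions of 1-WL colors.
- They are close in the tree distance $\delta^{\mathcal T}_\square$.
- All MPNNs of bounded depth and Lipschitz constant have close outputs on them.
- All trees of bounded order have close homomorphism densities in them.

They bound differences of MPNN outputs and tree densities explicitly in terms of $\delta_{\mathsf W}$. The remaining implications are proved by contradiction, using compactness. The theorem therefore does not say how many layers, how much precision, or how large a tree is needed to detect a given distance. Quantitative versions are posed as a problem in [8, Section 7].

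**Present work.** We solve this problem, with lower bounds accompanying the upper bounds. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. All implicit constants are absolute.

**Theorem 1** (informal). Normalize MPNNs to have Lipschitz constant at most one, and let $\varepsilon>0$ be small.

1. If all MPNNs with $O(\varepsilon^{-2/3})$ layers agree on $U$ and $W$ up to $\exp(-O(\varepsilon^{-2/3}\log(1/\varepsilon)))$, then $\delta^{\mathcal T}_\square(U,W)\le\varepsilon$. The depth and the precision are both optimal, up to the implicit constants.
2. The largest bound on $\delta_{\mathsf P}$, or on $\delta_{\mathsf W}$, that forces $\delta^{\mathcal T}_\square\le\varepsilon$ is also $\exp(-\Theta(\varepsilon^{-2/3}\log(1/\varepsilon)))$.
3. Densities of trees of order $\exp(O(\varepsilon^{-2/3}\log(1/\varepsilon)))$ suffice to force $\delta^{\mathcal T}_\square\le\varepsilon$. Order $\exp(\Omega(\varepsilon^{-2/3}))$ is necessary.
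4. If $\delta^{\mathcal T}_\square\le\varepsilon$, then MPNN outputs differ by at most $4\sqrt\varepsilon$, and the densities of a tree $T$ by at most $4|E(T)|\sqrt\varepsilon$. For MPNNs, the square root is optimal.
5. Each of the other three notions forces $\delta_{\mathsf P},\delta_{\mathsf W}\le\varepsilon$ with parameters bounded by $\operatorname{tow}(O(1/\varepsilon))$. A tower of height $\Omega(\varepsilon^{-1/2})$ is necessary for $\delta_{\mathsf P}$, and one of unbounded height is necessary for $\delta_{\mathsf W}$.

Sections 3–6 contain the formal statements, and Appendix A contains the proofs. For graphs, no bound depends on the number of vertices.

*Thus, although the metrics of [8] and the tree distance define the same topology, only the tree distance describes MPNN outputs up to an elementary loss.*

### 1.1 Related work and motivation

**Fractional isomorphism of graphons.** Grebík and Rocha [16] characterized the graphons with equal tree densities through iterated degree measures and Markov operators. Böker [7] introduced the tree distance and obtained counting and inverse counting lemmas for it by compactness. For the cut distance, an explicit inverse counting lemma is due to Borgs et al. [9]. If the densities of all graphs on $k$ vertices agree up to $2^{-k^2}$, then the cut distance is $O(1/\sqrt{\log k})$. Corollary 7 is a counterpart for trees. We know of no earlier explicit bound of this kind.

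**Metrics and MPNNs.** The metrics of [8] build on the Weisfeiler–Leman distance of Chen et al. [10]; see also [11]. Rauchwerger et al. [20] extended the epsilon-delta equivalence between such metrics and MPNNs to attributed graphs. Amran et al. [3] developed a related theory for sparse graphs. Levie [18] proved that MPNNs are Lipschitz in the cut distance, which is finer than the tree distance. Lower Hölder and bi-Lipschitz bounds for MPNNs were obtained by Davidson and Dym [12] and Sverdlov et al. [23]. Those bounds concern graphs of bounded order, whereas ours are uniform over all graphons.

**Techniques.** Several of our tools come from other areas.

- Averaging nested operators to make a commutator small is the idea behind quasicentral approximate units [4]. We combine it with an energy bound, as in the weak regularity lemma [13], and with the rounding step of Altschuler et al. [2].
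- The passage to trees uses the inclusion–exclusion argument of [9] and multilevel Monte Carlo [14]. The latter was applied to repeatedly nested expectations in [6, 24].
- The depth lower bound uses complex Riesz products [21].
- The tower lower bound follows the pattern of Gowers's construction for the regularity lemma [15].

## 2 Background

We follow the definitions of [8].

**Graphons and the tree distance.** A *graphon* is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. Its operator is $T_Wf(x)=\int W(x,y)f(y)\,dy$, and the density of a graph $F$ is $t(F,W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\,dx$. Graphons on other standard probability spaces are pulled back to $[0,1]$ by a measure-preserving map.

A *Markov operator* is a positivity-preserving operator $S$ on $L^2$ with $S1=S^*1=1$. It corresponds to a coupling $\pi$ of two uniform points through $\langle f,Sg\rangle=\int f(x)g(y)\,d\pi$. Put
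$$\|E\|_\square=\sup_{f,g\colon[0,1]\to[0,1]}|\langle f,Eg\rangle|,\qquad \delta^{\mathcal T}_\square(U,W)=\inf_{S\text{ Markov}}\|T_US-ST_W\|_\square .$$

**Iterated degree measures.** Let $\mathbb M_0$ be a point, and let $\mathbb M_{h+1}$ be the space of measures of mass at most one on $\mathbb M_h$. Push-forwards define projections $\mathbb M_{h+1}\to\mathbb M_h$, with inverse limit $\mathbb M_\infty$. The *color* $\mathsf i_{W,h+1}(x)\in\mathbb M_{h+1}$ is the push-forward of $W(x,y)\,dy$ under $\mathsf i_{W,h}$. The sequence of all colors of $x$ is $\mathsf i_{W,\infty}(x)$. We write $\nu_{W,h}$ for the distribution of $\mathsf i_{W,h}$.

Let $\alpha,\beta$ be measures of masses $\|\beta\|\le\|\alpha\|\le1$ on a compact metric space $(X,d)$ of diameter at most one. The *Prokhorov distance* $\mathsf P(\alpha,\beta)$ is the infimum of all $r>0$ such that $\alpha(A)\le\beta(A^r)+r$ and $\beta(A)\le\alpha(A^r)+r$ for all Borel sets $A$. Here $A^r$ is the $r$-neighborhood of $A$. The *unbalanced Wasserstein distance* is
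$$\mathsf W(\alpha,\beta)=\|\alpha\|-\|\beta\|+\inf_\pi\int d(x,y)\,d\pi,$$
where $\pi$ has first marginal at most $\alpha$ and second marginal $\beta$. Both are metrics bounded by one, and $\mathsf W\le2\mathsf P$ [8, Section 3].

Iterating $\mathsf P$ gives metrics $d_{\mathsf P,h}$ on $\mathbb M_h$ and $d_{\mathsf P,\infty}=\sup_{h\ge1}d_{\mathsf P,h}/h$ on $\mathbb M_\infty$. Put $\delta_{\mathsf P,h}(U,W)=\mathsf P(\nu_{U,h},\nu_{W,h})$ and $\delta_{\mathsf P}=\delta_{\mathsf P,\infty}$. The versions with $\mathsf W$ are analogous.

For $c\ge1$, a push-forward under a $c$-Lipschitz map increases $\mathsf P$ and $\mathsf W$ by a factor of at most $c$. By induction, the projections $\mathbb M_{h+1}\to\mathbb M_h$ are 1-Lipschitz for both families of metrics, and $d_{\mathsf W,h}\le2^hd_{\mathsf P,h}$.

**Message-passing graph neural networks.** An $L$-layer MPNN consists of a vector $\varphi_0$ and Lipschitz maps $\varphi_1,\dots,\varphi_L,\psi$ between Euclidean spaces. We write $|\cdot|$ for the Euclidean norm. The MPNN computes
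$$\mathbf h^{(0)}=\varphi_0,\qquad \mathbf h^{(t)}_\alpha=\varphi_t\Big(\int\mathbf h^{(t-1)}d\alpha\Big)\ \ (\alpha\in\mathbb M_t),\qquad \mathbf h_W=\psi\Big(\int\mathbf h^{(L)}d\nu_{W,L}\Big).$$
On the points of a graphon, the recursion reads $\mathbf h^{(t)}=\varphi_t(T_W\mathbf h^{(t-1)})$.

Write $\varphi_{L+1}=\psi$. Let $\ell_t$ be the Lipschitz constant of $\varphi_t$ on the arguments that can occur, and let $B_t=\sup_\alpha|\mathbf h^{(t)}_\alpha|$. Set
$$C_0=0,\qquad C_t=\ell_t(B_{t-1}+C_{t-1}).$$
The *Lipschitz constant* of the MPNN is $C_{L+1}$. Define
$$D_L(U,W)=\sup|\mathbf h_U-\mathbf h_W|,\qquad D=\sup_LD_L,$$
where the first supremum is over MPNNs with at most $L$ layers and constant at most one. By rescaling $\psi$, an $L$-layer MPNN with constant $C$ satisfies $|\mathbf h_U-\mathbf h_W|\le C\,D_L(U,W)$. Lemma 3 of [8] gives $D_L\le\delta_{\mathsf W,L}$. Hence, for $L\ge1$,
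$$D_L\le\delta_{\mathsf W,L}\le\min\{1,\ L\,\delta_{\mathsf W},\ 2^{L+1}L\,\delta_{\mathsf P}\}.\tag{1}$$

**Two operator inequalities.** Operators act coordinatewise on vector-valued functions, for which $\|f\|_\infty=\operatorname{ess\,sup}|f|$. The operator norm on $L^2$ is $\|\cdot\|$. Grothendieck's inequality, whose real constant is less than two [17, 1], gives
$$|\langle f,Eg\rangle|\le8\|E\|_\square\|f\|_\infty\|g\|_\infty\qquad\text{for }f,g\colon[0,1]\to\mathbb R^d.\tag{2}$$
A factor of four comes from replacing $[0,1]$-valued test functions by $[-1,1]$-valued ones. The matrix inequality covers step functions, and the general case follows by approximation.

The Cotlar–Stein lemma [22, Chapter VII] states the following. If finitely many operators $R_t$ satisfy $\sum_t\|R_s^*R_t\|^{1/2}\le b$ and $\sum_t\|R_sR_t^*\|^{1/2}\le b$ for every $s$, then $\|\sum_tR_t\|\le b$.

## 3 Continuity in the tree distance

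We begin with the forward direction. The bound involves neither the width of the network nor, except through its Lipschitz constant, its depth.

**Theorem 2.** For all graphons $U,W$ and every tree $T$,
$$D(U,W)\le4\sqrt{\delta^{\mathcal T}_\square(U,W)},\qquad |t(T,U)-t(T,W)|\le4|E(T)|\sqrt{\delta^{\mathcal T}_\square(U,W)}.$$
For every $n\ge1$, there is a pair with $\delta^{\mathcal T}_\square\le1/(4n^2)$ and $D_1\ge1/(8n)$.

The proof tracks the root-mean-square difference of features under the coupling of a Markov operator. A convexity argument shows that each aggregation adds a fixed error, so the square root is lost only once.

## 4 Depth and precision of message-passing graph neural networks

Our central result is the following converse.

**Theorem 3.** For all graphons $U,W$ and every $L\ge1$,
$$\delta^{\mathcal T}_\square(U,W)\le24L^{-3/2}+5(2L)^{17L}\sqrt{D_L(U,W)}.$$
In particular, $D_L(U,W)\le(2L)^{-40L}$ implies $\delta^{\mathcal T}_\square(U,W)\le25L^{-3/2}$.

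For example, graphons that $L$ rounds of 1-WL do not distinguish have tree distance at most $24L^{-3/2}$.

The proof builds an MPNN of width polynomial in $L$, adapted to $U$ and $W$. Each layer defines a Markov operator that resamples a point given a noisy copy of its features. The commutators of these operators with the aggregation operator are almost orthogonal, and their squared norms have a bounded sum. Half of them therefore have norm $O(L^{-1/2})$. Averaging these gains another factor of $L$.

The next theorem shows that the depth and the precision are both needed.

**Theorem 4.** For every $n\ge3$, there are graphons $U,W$ with $\nu_{U,n-1}=\nu_{W,n-1}$ and
$$\max\{D,\delta_{\mathsf P},\delta_{\mathsf W}\}(U,W)\le2n^{-(n-1)/2},\qquad \delta^{\mathcal T}_\square(U,W)\ge n^{-3/2}/1152 .$$

Together, the two theorems determine three moduli of continuity up to constant factors.

**Corollary 5.** Let $d$ be any of $D$, $\delta_{\mathsf P}$, and $\delta_{\mathsf W}$. As $\eta\to0$,
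$$\sup\{\delta^{\mathcal T}_\square(U,W): d(U,W)\le\eta\}=\Theta\bigg(\Big(\frac{\log\log(1/\eta)}{\log(1/\eta)}\Big)^{3/2}\bigg).$$

*Proof.* Let $u=\log(1/\eta)/\log\log(1/\eta)$. For the upper bound, use (1) and Theorem 3 with $L=\lfloor u/50\rfloor$. For the lower bound, use Theorem 4 with $n=\lceil3u\rceil$. ∎

## 5 Tree homomorphism densities

Tree densities control MPNN outputs as follows.

**Theorem 6.** Let $k\ge2$, and suppose that $|t(T,U)-t(T,W)|\le4^{-k}$ for every tree $T$ on at most $k$ vertices. Then, for every $L$,
$$D_L(U,W)\le8(15\log_2k)^{L+1}k^{-1/2}.$$

We prove this by estimating the output of an MPNN from the edges observed on a random copy of a forest. Multilevel sampling ensures that each layer costs only a logarithmic factor. Applying Theorem 3 with $L=\lfloor\log k/(100\log\log k)\rfloor$ gives an inverse counting lemma.

**Corollary 7.** Under the hypothesis of Theorem 6, as $k\to\infty$,
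$$\delta^{\mathcal T}_\square(U,W)=O\bigg(\Big(\frac{\log\log k}{\log k}\Big)^{3/2}\bigg).$$

This is optimal up to the $\log\log k$ term, even when the densities agree exactly.

**Theorem 8.** There is a $c>0$ such that, for every $n\ge3$, there are graphons $U,W$ with $\delta^{\mathcal T}_\square(U,W)\ge cn^{-3/2}$ and $t(T,U)=t(T,W)$ for all trees on at most $2^n$ vertices. Moreover, $|t(T,U)-t(T,W)|\le(3/4)^{2^n}$ for every tree $T$.

The last assertion shows that doubly exponential precision is needed even if trees of all orders are available.

## 6 Metrics on iterated degree measures

It remains to bound $\delta_{\mathsf P}$ and $\delta_{\mathsf W}$. By Theorems 2 and 6, it suffices to do so in terms of MPNNs.

**Theorem 9.** There is an integer $c$ such that, for every $h\ge2$ and all graphons $U,W$, the inequality $D_h(U,W)\le1/\operatorname{tow}(ch)$ implies $\delta_{\mathsf P}(U,W)\le1/h$ and $\delta_{\mathsf W}(U,W)\le2/h$.

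The proof is a covering argument that loses exponentials at every layer. Such a loss is unavoidable, because one round of 1-WL can turn $m$ well-separated colors into exponentially many.

**Theorem 10.** For every $n\ge3$, there are graphons $U,W$ with
$$\delta^{\mathcal T}_\square(U,W)\le\frac1{\operatorname{tow}(n-3)},\qquad \delta_{\mathsf P}(U,W)\ge\frac1{400n^2},\qquad \delta_{\mathsf W}(U,W)\ge(400n)^{-n-1}.$$

Theorem 6 of [8] provides $L$, $C$, and $\delta$ such that agreement up to $\delta$ of all MPNNs with at most $L$ layers and constant at most $C$ forces $\delta_{\mathsf P}\le\varepsilon$. By our Theorems 2 and 10, every valid choice satisfies $C/\delta\ge\operatorname{tow}(\Omega(\varepsilon^{-1/2}))$, whatever the value of $L$. The same holds for $k/\delta$ if densities of trees of order at most $k$ are compared up to $\delta$. For $\delta_{\mathsf W}$, the required height is $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

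## 7 Conclusion

We gave explicit rates for all implications in the main theorem of [8]. The moduli of continuity between the tree distance and MPNN outputs are now known up to constant factors in both directions. So are the required depth and the moduli from $\delta_{\mathsf P}$ and $\delta_{\mathsf W}$ to the tree distance.

Some gaps remain. Corollary 7 and Theorem 8 differ by a factor of $(\log\log k)^{3/2}$, and the tower heights in Section 6 do not match. We also do not claim that the square root in Theorem 2 is optimal for a fixed tree. Rates for graphons with signals and for higher-dimensional Weisfeiler–Leman tests are natural next questions.

## A Proofs

Given $U$ and $W$, let $Z=X\sqcup Y$ consist of two copies of $[0,1]$, with total measure two. Let $M=T_U\oplus T_W$. This operator is self-adjoint, is a contraction on $L^2(Z)$ and on $L^\infty(Z)$, and satisfies
$$\|M\|_{2\to\infty}\le1,\qquad\|M\|_{\mathrm{HS}}^2\le2,$$
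where HS denotes the Hilbert–Schmidt norm. The features of an MPNN on both graphons form functions $\mathbf h^{(t)}=\varphi_t(M\mathbf h^{(t-1)})$ on $Z$. We write $(f\otimes g)(x,y)=f(x)g(y)$. All other new notation is local to its subsection.

### A.1 Continuity in the tree distance

Fix a Markov operator $S$ with coupling $\pi$. Let $E=T_US-ST_W$ and $\epsilon=\|E\|_\square$. For bounded $f\colon Z\to\mathbb R^d$, define the seminorm $N$ by
$$N(f)^2=\int_{X\times Y}|f(x)-f(y)|^2d\pi=\langle f,\Delta f\rangle,\qquad\Delta=\begin{pmatrix}I&-S\\-S^*&I\end{pmatrix}.$$

**Lemma 11.** $N(Mf)\le N(f)+4\sqrt\epsilon\,\|f\|_\infty$.

*Proof.* Assume $\|f\|_\infty=1$, and put $n_j=N(M^jf)\le2$. The only nonzero blocks of $M\Delta-\Delta M$ are $-E$ and $E^*$. By (2) and the Cauchy–Schwarz inequality for $\Delta$,
$$n_j^2=\langle M^{j-1}f,M\Delta M^jf\rangle\le n_{j-1}n_{j+1}+16\epsilon\qquad(j\ge1).$$
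Suppose that $u=n_1-n_0>4\sqrt\epsilon$. Whenever $n_j-n_{j-1}\ge u$, we get
$$n_{j-1}n_{j+1}>n_j^2-u^2\ge n_{j-1}(n_j+u).$$
This forces $n_{j-1}>0$ and $n_{j+1}>n_j+u$. By induction, $(n_j)$ is unbounded, a contradiction. ∎

*Proof of Theorem 2.* Lemma 11 gives $N(\mathbf h^{(t)})\le\ell_t\big(N(\mathbf h^{(t-1)})+4\sqrt\epsilon B_{t-1}\big)$, so $N(\mathbf h^{(t)})\le4\sqrt\epsilon\,C_t$. Therefore
$$|\mathbf h_U-\mathbf h_W|\le\ell_{L+1}N(\mathbf h^{(L)})\le4\sqrt\epsilon\,C_{L+1}.$$

For a rooted tree $T$ with subtrees $T_i$ at the children of the root, put $f_T=\prod_iMf_{T_i}$. Its integrals over $X$ and $Y$ are $t(T,U)$ and $t(T,W)$. For $[0,1]$-valued functions, $N(fg)\le N(f)+N(g)$. Induction therefore gives $N(f_T)\le4|E(T)|\sqrt\epsilon$. Taking the infimum over $S$ proves both inequalities.

For the last assertion, let $f(x)$ be the odd multiple of $1/(2n)$ nearest to $x$, and let $g(x)$ be the multiple of $1/n$ nearest to $x$. Put $U(x,y)=(f(x)+f(y))/2$ and $W(x,y)=(g(x)+g(y))/2$. Let $S$ be the conditional expectation given $g$, followed by the one given $f$.

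Then $Sg=f$. Also $S^*f=g$, except on two intervals of length $1/(2n)$, where the error is $1/(2n)$. The kernel of $E$ is $\frac12\,1\otimes(S^*f-g)$, so $\|E\|_\square\le1/(4n^2)$.

The degree functions are $f/2+1/4$ and $g/2+1/4$. Take $\varphi_0=1$, let $\varphi_1$ be the distance to $\frac14+\frac1{2n}\mathbb Z$, and let $\psi$ be the identity. This MPNN has constant at most two, and its outputs are $1/(4n)$ and $0$. ∎

### A.2 From MPNNs to the tree distance

We prove Theorem 3 in four steps.

**Smoothing.** Let $\Phi\colon Z\to\mathbb R^d$ be bounded and measurable, and let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Define
$$q(w)=\int_Z\gamma(w-\Phi(z))\,dz,\qquad P_\Phi(z,z')=\int\frac{\gamma(w-\Phi(z))\,\gamma(w-\Phi(z'))}{q(w)}\,dw.$$
This kernel is symmetric and nonnegative, and its row integrals equal one. We identify it with its operator, which is a contraction on $L^2$ and on $L^\infty$. For $d=0$, the operator averages over $Z$.

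**Lemma 12.** We have $0\preceq P_\Phi\preceq I$. Moreover:

1. If $\|f\|_\infty\le1$, then $P_\Phi f=\hat f\circ\Phi$ for a 1-Lipschitz function $\hat f\colon\mathbb R^d\to[-1,1]$.
2. If $g\colon\mathbb R^d\to\mathbb R$ is 1-Lipschitz, then $\|(I-P_\Phi)(g\circ\Phi)\|_2\le\sqrt{8d}$.

*Proof.* Put $k(w)=q(w)^{-1}\int\gamma(w-\Phi(z))f(z)\,dz$. Then $\langle f,P_\Phi f\rangle=\int k^2q\ge0$ and $P_\Phi f=(\gamma*k)\circ\Phi$. If $|f|\le1$, then $|k|\le1$. The derivative of $\gamma$ in any unit direction has $L^1$ norm at most one, which proves (1).

By Jensen's inequality, the square of the left side of (2) is at most $\iint P_\Phi(z,z')|\Phi(z)-\Phi(z')|^2\,dz\,dz'$. Insert the definition of the kernel and use
$$|\Phi(z)-\Phi(z')|^2\le2|w-\Phi(z)|^2+2|w-\Phi(z')|^2.$$
Each term contributes $2d$ times the measure of $Z$. ∎

**Nested operators.** Set
$$\eta=(2L)^{-3},\qquad m=8\eta^{-4},\qquad\Lambda=6m\sqrt L\,\eta^{-2}.$$
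Choose orthonormal eigenvectors $e_1,\dots,e_m$ of $M$ for its $m$ largest eigenvalues in absolute value. Let $\Pi$ be the projection onto their span, and put $f_i=Me_i$. Then $\|f_i\|_\infty\le1$ and $\|M(I-\Pi)\|\le\sqrt{2/m}=\eta^2/2$.

Starting from the map $\Phi_0$ into $\mathbb R^0$, define $\Phi_t\colon Z\to\mathbb R^{tm}$ and $P_t$ for $t\le L$ by
$$P_t=P_{\Phi_t},\qquad\Phi_{t+1}=\Lambda\cdot(\Phi_t,\ MP_tf_1,\dots,MP_tf_m).$$

**Lemma 13.** For $0\le s<t\le L$,
$$\|(I-P_t)P_s\|_{\infty\to2}\le\eta,\qquad\|(I-P_t)MP_s\|\le\eta.\tag{3}$$

*Proof.* The first $sm$ coordinates of $\Phi_t$ are $\Lambda^{t-s}\Phi_s$. If $\|f\|_\infty\le1$, Lemma 12(1) thus shows that $P_sf$ is a $\Lambda^{-1}$-Lipschitz function of $\Phi_t$. Lemma 12(2) bounds the first norm by $\sqrt{8Lm}/\Lambda\le\eta$.

Each $MP_sf_i$ is $\Lambda^{s-t}$ times a coordinate of $\Phi_t$, so the same bound holds for $\|(I-P_t)MP_sf_i\|_2$. Using $P_s^2\preceq P_s$ and splitting $I=\Pi+(I-\Pi)$, we get
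$$\|(I-P_t)MP_s\|^2\le\|(I-P_t)MP_sM(I-P_t)\|\le\|(I-P_t)MP_sM\|\le\frac{\sqrt m\sqrt{8Lm}}{\Lambda}+\frac{\eta^2}2\le\eta^2.$$
This proves the second inequality. ∎

**Averaging.** The next lemma is the source of the exponent $3/2$.

**Lemma 14.** Some convex combination $P$ of $P_1,\dots,P_L$ satisfies $\|MP-PM\|\le12L^{-3/2}$.

*Proof.* Put $R_t=(I-P_t)MP_t$. Then $MP_t-P_tM=R_t-R_t^*$, and we have $\|R_t\|\le1$ and $\|R_t\|_{2\to\infty}\le2$. For $s<t$,
$$\begin{aligned}
(I-P_t)R_s&=(I-P_t)MP_s-(I-P_t)P_s\,MP_s,\\
(I-P_t)(I-P_s)R_s&=(I-P_t)R_s-(I-P_t)P_s\,R_s,\\
R_tR_s^*&=\big[(I-P_t)MP_s\,M-(I-P_t)M\,(I-P_t)P_s\,M\big](I-P_s).
\end{aligned}$$
By (3) and $\|M\|_{2\to\infty}\le1$, these operators have norms at most $2\eta$, $4\eta$, and $2\eta$, respectively. The first bound also gives $\|R_t^*R_s\|\le2\eta$. Taking adjoints, we obtain
$$\|R_s^*R_t\|\le2\eta\quad\text{and}\quad\|R_sR_t^*\|\le2\eta\qquad(s\ne t).\tag{4}$$

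Each $R_t$ is compact, so it attains its norm at a unit vector $v_t$. Define the kernel
$$K_t=\big((I-P_t)R_tv_t\big)\otimes(P_tv_t).$$
Then $\langle M,K_t\rangle_{\mathrm{HS}}=\|R_t\|^2$ and $\|K_t\|_{\mathrm{HS}}\le\|R_t\|$. For $s<t$,
$$|\langle K_s,K_t\rangle_{\mathrm{HS}}|\le|\langle R_tv_t,(I-P_t)(I-P_s)R_sv_s\rangle|\le4\eta.$$
Hence $\Sigma=\sum_{t=1}^L\|R_t\|^2$ satisfies
$$\Sigma=\Big\langle M,\sum_tK_t\Big\rangle_{\mathrm{HS}}\le\sqrt{2(\Sigma+4L^2\eta)}\le\sqrt{2(\Sigma+1)},$$
which gives $\Sigma<3$.

The set $J=\{t:\|R_t\|^2\le6/L\}$ therefore has at least $L/2$ elements. By (4) and the Cotlar–Stein lemma,
$$\Big\|\sum_{t\in J}R_t\Big\|\le\sqrt{6/L}+L\sqrt{2\eta}\le3/\sqrt L.$$
Take $P=|J|^{-1}\sum_{t\in J}P_t$. ∎

**Extracting a Markov operator.** So far, we have not used that $U$ and $W$ are similar. Their similarity ensures that $P$ sends about half of the mass of a typical point to the other graphon.

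*Proof of Theorem 3.* We first realize the maps $\Phi_t$ by an MPNN. By Lemma 12(1), $(P_sf_i)_{i\le m}=g_s\circ\Phi_s$ for a map $g_s$ whose norm and Lipschitz constant are at most $\sqrt m$. For $0\le t<L$ and $w\in\mathbb R^{tm}$, define
$$\varphi_t(w)=\Big(\Lambda^{t+1-s}\,g_s\big(\Lambda^{s-t}(w_1,\dots,w_{sm})\big)\Big)_{s=0}^t.$$
Then $\Phi_{t+1}=M(\varphi_t\circ\Phi_t)$. Thus $\Phi_t$ is the aggregated input to layer $t$ of the MPNN with these updates. Let $\kappa=\Lambda\sqrt{Lm}\le68(2L)^{25}$. We have $\ell_t\le\kappa$ and $B_t\le\kappa^{t+1}$, so $C_t\le t\kappa^{t+1}$ by induction.

Let $\zeta=1_X-1_Y$, and fix $1\le t\le L$. Write $P_t\zeta=\hat\zeta\circ\Phi_t$ as in Lemma 12(1). The $t$-layer MPNN $(\varphi_0,\dots,\varphi_{t-1},\hat\zeta)$ with identity readout has constant at most $1+t\kappa^t\le(2\kappa)^L\le(2L)^{33L}$. For this MPNN,
$$\|P_t\zeta\|_2^2\le\langle\zeta,P_t\zeta\rangle=\mathbf h_U-\mathbf h_W\le(2L)^{33L}D_L(U,W).$$
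Consequently, the operator $P$ of Lemma 14 satisfies
$$\beta:=\|P\zeta\|_1\le\sqrt2\,(2L)^{17L}\sqrt{D_L(U,W)}.$$

Let $S_0$ be twice the restriction of the kernel of $P$ to $X\times Y$. The corresponding block of $MP-PM$ gives $\|T_US_0-S_0T_W\|\le24L^{-3/2}$. The marginals of $S_0$ are $r=1-P\zeta$ on $X$ and $c=1+P\zeta$ on $Y$. Thus $\|r-1\|_1+\|c-1\|_1=\beta$.

We correct the marginals as in [2]. Put
$$S_1(x,y)=\frac{S_0(x,y)}{\max\{r(x),1\}\max\{c(y),1\}}.$$
Its marginals $r_1,c_1$ are at most one. In the $L^1$ norm of kernels,
$$\|S_0-S_1\|_1\le\int(r-1)_++\int(c-1)_+\le\beta.$$
Hence the missing mass $\theta=1-\|S_1\|_1$ is at most $2\beta$. The kernel
$$S=S_1+\theta^{-1}(1-r_1)\otimes(1-c_1),$$
with $S=S_1$ if $\theta=0$, defines a Markov operator. It satisfies $\|S-S_0\|_1\le3\beta$.

For $f,g$ with values in $[0,1]$, the quantity $\langle f,(T_US-ST_W)g\rangle$ is the integral of $S$ against $T_Uf\otimes g-f\otimes T_Wg$. This function is bounded by one in absolute value. Therefore
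$$\delta^{\mathcal T}_\square(U,W)\le24L^{-3/2}+3\beta,$$
which proves the first assertion. The second follows from $5(2L)^{-3L}\le L^{-3/2}$. ∎

### A.3 The lower bound on depth and precision

*Proof of Theorem 4.* Work on $[-1,1]^n$ with the uniform probability measure. Put $\tau=n^{-1/2}$, and use the convention $x_0=y_0=1$. Define
$$G_r(x,y)=\operatorname{Im}\prod_{j=1}^r(1+\mathrm i\tau x_{j-1}y_j),\qquad U(x,y)=\frac12+\frac{G_n(x,y)+G_n(y,x)}{16}.$$
Define $W$ in the same way with $G_{n-1}$. Any product of at most $n$ such factors has modulus at most $(1+\tau^2)^{n/2}<2$. So both graphons take values in $[1/4,3/4]$.

*The first $n-1$ colors agree.* Let $t\le n-2$ and $r\in\{n-1,n\}$. Integrating out $y_{t+1},\dots,y_n$ turns $G_r(x,y)$ into $G_t(x,y)$, and $G_r(y,x)$ into $G_{t+1}(y,x)$. Hence $U(x,\cdot)$ and $W(x,\cdot)$ have the same marginal on the first $t$ coordinates, and it depends only on $x_1,\dots,x_{t+1}$. By induction, $\mathsf i_{U,t}=\mathsf i_{W,t}$ is a function of $x_1,\dots,x_t$ for every $t\le n-1$.

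*The tree distance is large.* Put $e_j(x)=x_j$ for $0\le j\le n$, and let $a=\tau/48$. Direct integration gives
$$T_Ue_0=\tfrac12e_0+3ae_1,\qquad T_Ue_j=a(e_{j-1}+e_{j+1})\quad(0<j<n),\qquad T_Ue_n=ae_{n-1}.$$
The same formulas hold for $T_W$ with $n-1$ in place of $n$.

Let $S$ be a Markov operator, $E=T_US-ST_W$, and $s_{ij}=\langle e_i,Se_j\rangle$. Then $s_{00}=1$, and $s_{i0}=0$ for $i>0$. Put $w_j=s_{jj}-s_{j+1,j-1}$ for $0<j<n$, and put $w_n=0$. The formulas above give
$$\langle e_1,Ee_0\rangle=a(1-3w_1),\qquad\langle e_{j+1},Ee_j\rangle=a(w_j-w_{j+1})\quad(0<j<n).$$
For $f=(e_1,\dots,e_n)$ and $g=(e_0/3,e_1,\dots,e_{n-1})$, the sum telescopes to $\langle f,Eg\rangle=a/3$. By (2), $a/3\le8n\|E\|_\square$. This is the claimed lower bound.

*The colors stay close at every depth.* Let $d_t$ denote either $d_{\mathsf P,t}$ or $d_{\mathsf W,t}$. Put $\rho(x,x')=\sum_{j=1}^n\tau^{j-1}|x_j-x'_j|$. We show by induction that $\mathsf i_{U,t}$ is 1-Lipschitz from $\rho$ to $d_t$. This is trivial for $t=0$. Assuming it for $t$, we first prove a transport estimate.

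Suppose that two densities with values in $[1/4,3/4]$ differ by $y_jb(y)$, where $|b|\le\beta$. If $j\ge1$, suppose also that $b$ does not depend on $y_j$. Then their push-forwards under $\mathsf i_{U,t}$ have $d_{t+1}$-distance at most
$$2\beta\tau^{j-1}.\tag{5}$$

For $j=0$, both $\mathsf P$ and $\mathsf W$ are bounded by the $L^1$ distance of the densities, which is at most $\beta$. For $j\ge1$, fix all coordinates except $y_j$. The two densities have the same integral on this line. Their integrals over $[-1,y_j]$ differ by at most $\beta/2$. Since the densities are at least $1/4$, monotone transport moves $y_j$ by at most $2\beta$. The induction hypothesis now gives (5).

Change a coordinate $x_j$ by $u$, first in $G_n(x,y)$ and then in $G_n(y,x)$. The two changes of $U(x,\cdot)$ have the forms $y_{j+1}b$ and $y_{j-1}b$ considered above, with $\beta=\tau|u|/8$. The first is absent if $j=n$. The intermediate density also lies in $[1/4,3/4]$. By (5), the color $\mathsf i_{U,t+1}(x)$ moves by at most
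$$\tfrac14\tau|u|(\tau^j+\tau^{j-2})\le\tau^{j-1}|u|.$$
This completes the induction.

To pass from $U(x,\cdot)$ to $W(x,\cdot)$, remove the last factor from each product. These changes have the forms $y_nb$ and $y_{n-1}b$, with $\beta=\tau/8$. By (5), their total cost is at most $\tau^{n-1}/2$.

Let $\epsilon_t=\sup_xd_t(\mathsf i_{U,t}(x),\mathsf i_{W,t}(x))$. Pushing $W(x,y)\,dy$ forward under $\mathsf i_{W,t}$ instead of $\mathsf i_{U,t}$ costs at most $\epsilon_t$ for $\mathsf P$. It costs at most $\frac34\epsilon_t$ for $\mathsf W$, since the mass is at most $3/4$. Hence $\epsilon_t\le t\tau^{n-1}/2$ for $\mathsf P$, and $\epsilon_t\le2\tau^{n-1}$ for $\mathsf W$.

Coupling each point with itself shows that $\delta_{\mathsf P}$, $\delta_{\mathsf W}$, and every $\delta_{\mathsf W,t}$ are at most $2\tau^{n-1}$. By (1), so is $D$. ∎

### A.4 From tree densities to MPNNs

*Proof of Theorem 6.* Put $q=\sqrt{15\log_2k}$. If $q^{2L+2}>k$, the claim follows from $D_L\le1$. Otherwise, let $n\ge0$ be the largest integer with $q^{2L+2}4^n\le k$. Then $9n+10\le q^2$.

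The claimed bound increases with $L$, so it suffices to consider an MPNN with exactly $L$ layers and $C_{L+1}\le1$. By Kirszbraun's theorem [5, Chapter 1], its maps extend from their possible arguments to the ambient Euclidean spaces with the same Lipschitz constants.

To *sample* a forest from $W$, give its vertices independent uniform positions $x_v$. Then give its edges $uv$ conditionally independent bits with means $W(x_u,x_v)$.

For $t\le L$ and $j\le n$, we construct a rooted tree $T_{t,j}$ on at most $q^{2t}4^j$ vertices and a function $Y_{t,j}$ of its edge bits. Neither depends on the graphon. For every graphon and every position $x$ of the root, they will satisfy
$$\big(\mathbb E\,|Y_{t,j}-\mathbf h_x^{(t)}|^2\big)^{1/2}\le q^tC_t2^{-j}.\tag{6}$$
For $t=0$, take a single vertex and $Y_{0,j}=\varphi_0$.

The root of $T_{t+1,j}$ has $4^{j-i}$ children of type $i$, for each $0\le i\le j$. A child $v$ of type $i$ is the common root of a copy of $T_{t,i}$ and, if $i>0$, a copy of $T_{t,i-1}$. The number of vertices is at most
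$$1+\tfrac54(j+1)q^{2t}4^j\le q^{2t+2}4^j.$$
Let $\xi_v$ be the bit on the edge from the root to $v$. With $Y_{t,-1}=0$, define
$$A=\sum_{i=0}^j4^{i-j}\sum_{v\text{ of type }i}\xi_v\big(Y^v_{t,i}-Y^v_{t,i-1}\big),\qquad Y_{t+1,j}=\varphi_{t+1}(A).$$

Put $b=q^t(B_t+C_t)$. The mean of $A$ telescopes to $\int W(x,y)\,\mathbb E[Y_{t,j}\mid\text{root at }y]\,dy$. By (6), this is within $b2^{-j}$ of $T_W\mathbf h^{(t)}(x)$.

Given $x$, the terms belonging to different children are independent. Again by (6), the difference $Y^v_{t,i}-Y^v_{t,i-1}$ has $L^2$ norm at most $3b2^{-i}$. Therefore
$$\mathbb E|A-\mathbb EA|^2\le\sum_{i=0}^j4^{i-j}\cdot9b^24^{-i}=9(j+1)b^24^{-j}.$$
The total $L^2$ error of $A$ is at most $\sqrt{9j+10}\,b2^{-j}\le qb2^{-j}$. Multiplying by $\ell_{t+1}$ proves (6) for $t+1$.

For the readout, repeat this step with $t=L$ and $j=n$, but delete the root and replace every $\xi_v$ by one. We obtain a forest $F$ on at most $k$ vertices and a function $Y$ of its edge bits. For every graphon, $Y$ estimates the output of the MPNN with $L^2$ error at most $\sigma=q^{L+1}2^{-n}$.

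Let $e=|E(F)|\le k-1$. By inclusion–exclusion, the probability that exactly the edges in a set $H$ receive the bit one is
$$\sum_{H\subseteq H'\subseteq E(F)}(-1)^{|H'\setminus H|}\,t(H',W).$$
Each $t(H',\cdot)$ is a product of at most $e$ tree densities. Its values on $U$ and $W$ thus differ by at most $e4^{-k}$. There are $3^e$ pairs $H\subseteq H'$. So the two distributions of edge bits have total variation distance at most $\frac12e3^e4^{-k}<1/3$.

By Chebyshev's inequality, $|Y-\mathbf h_U|\le2\sigma$ has probability at least $3/4$ under $U$. The event $|Y-\mathbf h_W|\le2\sigma$ has probability at least $3/4-1/3$ under $U$. These events intersect. By the maximality of $n$,
$$|\mathbf h_U-\mathbf h_W|\le4\sigma\le8q^{2L+2}k^{-1/2},$$
as claimed. ∎

### A.5 The lower bound on the order of trees

The construction has $n$ stages. Passing a stage requires squaring a feature, which doubles the size of a tree. Under a coupling, however, an error grows by a factor of only $1+O(1/n)$ per stage.

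*Proof of Theorem 8.* Take the uniform measure on $\{\pm1\}^n\times\{1,\dots,2n\}\times\{\pm1\}$, with coordinates $\chi_1,\dots,\chi_n,J,\sigma$. For $1\le j\le n$, put $m_j=2n-j$ and
$$b_j=1_{\{J=j\}},\qquad p_j=\sqrt{2n}\,\sigma b_j,\qquad q_j=c_j\Big(b_j-\frac{1_{\{J>j\}}}{m_j}\Big),\qquad c_j^2=\frac{2n}{1+1/m_j}.$$
The functions $\chi_j,p_j,q_j$ and the constant $1$ are orthonormal. Set $\chi_0=1$ and $q_0=p_{n+1}=0$. For $0\le j\le n$, put
$$u_j=q_j+p_{j+1},\qquad v_j=q_j-p_{j+1}.$$
Both $\sum_j|u_j|$ and $\sum_j|v_j|$ are at most $3\sqrt{2n}$ everywhere. With $a=1/(24\sqrt{2n})$, define
$$U=\frac12+a\sum_{j=0}^n(\chi_j\otimes u_j+u_j\otimes\chi_j).$$
Obtain $W$ by omitting the term $j=n$. Both graphons take values in $[1/4,3/4]$.

*Small trees have equal densities.* For $1\le j\le n$, give $p_j$ weight $2^{j-1}$ and $\chi_j$ weight $2^j$. Let $V_r$ be the span of the monomials in these functions of total weight at most $r$.

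If $2^j\le r$, then $\chi_j,u_j\in V_r$, since $q_j$ is a linear combination of $1,p_1^2,\dots,p_j^2$.

If $2^j>r$, then $\chi_j$ and $u_j$ are orthogonal to $V_r$. Indeed, a monomial of weight at most $r$ contains neither $\chi_j$ nor any $p_i$ with $i>j$, and it contains $p_j$ at most once. It is orthogonal to $\chi_j$ by independence. For $q_j$ and $p_{j+1}$, there are three cases.

- If the monomial contains no $p_i$, independence applies again.
- If it contains some $p_i$ with $i<j$, its support is disjoint from both supports.
- Otherwise, its only factor of this kind is $p_j$. Then its support is disjoint from that of $p_{j+1}$, and its product with $q_j$ is odd in $\sigma$.

The constant term and the term $j=0$ of $T_U$ have range in $V_1$. It follows that $T_UV_r\subseteq V_{r+1}$, and that $T_U=T_W$ on $V_r$ for $r<2^n$. We also have $V_rV_{r'}\subseteq V_{r+r'}$.

By induction, a rooted tree with $r<2^n$ edges has the same rooted density function in $U$ and $W$, and this function lies in $V_r$. Every larger tree has density at most $(3/4)^{2^n}$ in both graphons. This proves the assertions about densities.

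*The tree distance is large.* Let $S$ be a Markov operator with coupling $\pi$, and let $E=T_US-ST_W$. Write $\partial f=f(x)-f(y)$. For a unit vector $f$, we have $1-\langle f,Sf\rangle=\frac12\int(\partial f)^2d\pi$. Put
$$\alpha_j=1-\langle p_j,Sp_j\rangle,\qquad\beta_j=1-\langle q_j,Sq_j\rangle\qquad(1\le j\le n),$$
and set $\beta_0=0$ and $\alpha_{n+1}=1$.

The function $q_j$ equals $0$, $c_j$, or $-c_j/m_j$ according as $J<j$, $J=j$, or $J>j$. Hence
$$(\partial q_j)^2\le c_j^2\Big[(1+1/m_j)^2(\partial b_j)^2+m_j^{-2}\sum_{i<j}(\partial b_i)^2\Big].$$
Moreover, $2n(\partial b_i)^2=(\partial|p_i|)^2\le(\partial p_i)^2$. Integrating and using $m_j\ge n$ gives
$$\beta_j\le(1+2/n)\max_{i\le j}\alpha_i.\tag{7}$$

For $0<j<n$, both $T_U$ and $T_W$ send $\chi_j$ to $au_j$ and $v_j$ to zero. Both send $1$ to $\frac12+ap_1$. Finally, $T_U\chi_n=aq_n$ and $T_Wq_n=0$. Therefore
$$\begin{aligned}
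-\langle v_0,E\chi_0\rangle&=a(\alpha_1-\beta_0),\\
\langle\chi_j,Ev_j\rangle-\langle v_j,E\chi_j\rangle&=2a(\alpha_{j+1}-\beta_j)\qquad(0<j<n),\\
\langle\chi_n,Ev_n\rangle&=a(\alpha_{n+1}-\beta_n).
\end{aligned}$$
Apply (2) twice, to the vector-valued functions $(\pm\chi_j)_j$ and $(v_j)_j$ with suitable signs. This gives
$$a\sum_{j=0}^n|\alpha_{j+1}-\beta_j|\le2\cdot8\|E\|_\square\cdot\sqrt{n+1}\cdot3\sqrt{2n}\le96n\|E\|_\square.$$
On the other hand, iterating (7) gives
$$1=\alpha_{n+1}\le(1+2/n)^n\sum_{j=0}^n|\alpha_{j+1}-\beta_j|.$$
Thus $\|E\|_\square\ge a/(96\mathrm e^2n)$, which is a constant multiple of $n^{-3/2}$. ∎

### A.6 Tower bounds for the metrics on iterated degree measures

**Lemma 15.** Let $N\ge8$ and $1\le d\le N$ be integers. There is a map $\varphi$ on $[0,N]^d$, with nonnegative coordinates, whose output dimension, supremum norm, and Lipschitz constant are at most $2^{2^N}$, and which has the following property.

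Let $K$ be a compact metric space, let $r\ge1/N$, and let $\Phi\colon K\to[0,N]^d$ be continuous. Suppose that $|\Phi(x)-\Phi(y)|\le1$ implies that $x$ and $y$ have distance at most $r$. Then all measures $\alpha,\beta$ on $K$ of mass at most one satisfy
$$\Big|\int\varphi\circ\Phi\,d\alpha-\int\varphi\circ\Phi\,d\beta\Big|\le1\quad\Longrightarrow\quad\mathsf P(\alpha,\beta)\le r.$$

*Proof.* Let $g_1,\dots,g_J$ be the tensor-product hat functions of the grid of mesh $1/(2N)$. They form a partition of unity, are $2N^{3/2}$-Lipschitz, and have supports of diameter at most one. Also $J\le(2N^2+1)^N$. So $\varphi=N\sqrt J\,(g_1,\dots,g_J)$ obeys the size bounds.

By Cauchy–Schwarz, the hypothesis implies
$$\sum_i\Big|\int g_i\circ\Phi\,d(\alpha-\beta)\Big|\le1/N\le r.$$
Given a Borel set $A$, let $g$ be the sum of those $g_i\circ\Phi$ that do not vanish identically on $A$. Then $1_A\le g\le1_{A^{r'}}$ for every $r'>r$. Hence $\alpha(A)\le\beta(A^{r'})+r$, and symmetrically. ∎

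*Proof of Theorem 9.* Put $N_1=h2^h$ and $N_{t+1}=2^{2^{N_t}}$. Take $\varphi_0=N_1$, and let $\Phi_1(\alpha)=N_1\|\alpha\|$ on $\mathbb M_1$. For $1\le t\le h$, let $\varphi_t$ be the map of Lemma 15 for $N=N_t$ and the dimension of $\Phi_t$. Put $\Phi_{t+1}(\alpha)=\int\varphi_t\circ\Phi_t\,d\alpha$. By induction, the lemma gives
$$|\Phi_t(\alpha)-\Phi_t(\beta)|\le1\quad\Longrightarrow\quad d_{\mathsf P,t}(\alpha,\beta)\le1/N_1.$$

Regard $\Phi_h$ as a function on $\mathbb M_\infty$, and consider two points whose images have distance at most one. For $t\le h$, their projections have $d_{\mathsf P,t}\le1/N_1$ and $d_{\mathsf W,t}\le2^h/N_1=1/h$. Levels $t>h$ have weight less than $1/h$. So the two points have distance at most $1/h$ in both $d_{\mathsf P,\infty}$ and $d_{\mathsf W,\infty}$.

The MPNN $(\varphi_0,\dots,\varphi_h)$ with identity readout has constant at most $(2N_{h+1})^{h+2}\le\operatorname{tow}(ch)$ for an absolute $c$. By hypothesis, its outputs on $U$ and $W$ differ by at most one. Apply Lemma 15 on $\mathbb M_\infty$. For either ground metric, it gives $\mathsf P(\nu_{U,\infty},\nu_{W,\infty})\le1/h$. The theorem follows from $\mathsf W\le2\mathsf P$. ∎

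*Proof of Theorem 10.* Let $\Omega_0$ be a point, and let $\Omega_1=\{\pm j/100:1\le j\le100\}$. We regard the elements of $\Omega_1$ as functions on $\Omega_0$.

For $2\le j<n$, let $\Omega_j$ be a maximal family of odd functions $\Omega_{j-1}\to\{\pm1\}$ subject to two conditions: it is closed under negation, and any two members differ on at least a quarter of $\Omega_{j-1}$. Let $\Omega_n$ consist of all odd functions $\Omega_{n-1}\to\{\pm1\}$.

Write $|\Omega_j|=2m_j$, so that odd functions on $\Omega_j$ correspond to words in $\{\pm1\}^{m_j}$. For $2\le j<n$, the Hamming balls of relative radius $1/4$ around the members of $\Omega_j$ cover all words, by maximality. Hoeffding's inequality then gives $2m_j\ge\exp(m_{j-1}/8)$. Since $m_1=100$, induction yields $m_j\ge100\operatorname{tow}(j-1)$ for $1\le j<n$.

On $\Omega_1\times\dots\times\Omega_n$ with the uniform measure, define
$$U(x,y)=\frac12+\frac1{4n}\sum_{j=1}^n\big(x_j(y_{j-1})+y_j(x_{j-1})\big).$$
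Obtain $W$ by omitting the term $j=n$.

The values of a uniform $x_n$ on the $m_{n-1}$ antipodal pairs of $\Omega_{n-1}$ are independent signs. So the kernel $x_n(y_{n-1})$ has operator norm $m_{n-1}^{-1/2}$. Taking $S=I$ gives
$$\delta^{\mathcal T}_\square(U,W)\le m_{n-1}^{-1/2}\le1/\operatorname{tow}(n-3).$$

For $t<n$, the marginal of $U(x,\cdot)$ on the first $t$ coordinates has density
$$\frac12+\frac1{4n}\Big(\sum_{j\le t+1}x_j(y_{j-1})+\sum_{j\le t}y_j(x_{j-1})\Big).\tag{8}$$
The other terms vanish by oddness and closure under negation. The same formula holds for $W$ if we replace $x_n$ by the zero function, and we do so for points of $W$. By induction, the color at depth $t\le n$ is a function $c_t(x_1,\dots,x_t)$, with the same $c_t$ for both graphons.

Put $\gamma=1/(400n)$. We claim that distinct arguments $x,x'$ of $c_t$ have colors at distances
$$d_{\mathsf P,t}\ge\gamma,\qquad d_{\mathsf W,t}\ge\gamma^t.$$
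For $t=n$, we claim this only when $x_n\in\Omega_n$ and $x_n'=0$.

For $t=1$, the degrees differ by at least $\gamma$. Let $t\ge2$. Since projections are 1-Lipschitz, we may assume by induction that $x$ and $x'$ first differ in coordinate $t$. By (8), their marginals on the first $t-1$ coordinates have equal mass, and their densities differ by $(x_t-x_t')(y_{t-1})/(4n)$.

Let $A=\{y:x_t(y_{t-1})>x_t'(y_{t-1})\}$. If $t<n$, then $A$ has measure at least $1/8$, and $x_t-x_t'=2$ on it. If $t=n$, then $A$ has measure $1/2$, and $x_t-x_t'=1$ on it. In both cases, the two masses of $A$ differ by at least $1/(16n)\ge\gamma$.

By induction, the depth-$(t-1)$ colors on $A$ are separated from those on its complement by $\gamma$ in $d_{\mathsf P,t-1}$ and by $\gamma^{t-1}$ in $d_{\mathsf W,t-1}$. Testing the set of colors on $A$ shows that the Prokhorov distance is at least $\gamma$. Every coupling moves mass at least $\gamma$ between the two sets of colors, so the Wasserstein distance is at least $\gamma^t$. This proves the claim.

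The case $t=n$ shows that the supports of $\nu_{U,\infty}$ and $\nu_{W,\infty}$ are separated by $\gamma/n$ in $d_{\mathsf P,\infty}$ and by $\gamma^n/n$ in $d_{\mathsf W,\infty}$. Therefore $\delta_{\mathsf P}(U,W)\ge\gamma/n$ and $\delta_{\mathsf W}(U,W)\ge\gamma^{n+1}$. ∎
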